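# A SHORT PROOF OF THE #P-COMPLETENESS OF COMPUTING THE STABILITY OF HYPOTHESES

Claude

*Autonomous unpublished manuscript*

The integral stability index of a hypothesis is considered for examples represented by sets. Kuznetsov's theorem that its computation is #P-complete is proved by a direct reduction from counting the satisfying assignments of an arbitrary CNF. The index is evaluated once, and the number of assignments is obtained as a remainder modulo a power of two. The only external result used is the counting form of the Cook–Levin theorem. The hardness of monotone 2-CNF, on which the original proof rests, is replaced by a single identity, obtained by duplicating nodes in a parity reduction of Faben. The corollary on level indices, with the level given in the input, is also obtained.

## 1. HYPOTHESES ON EXAMPLES REPRESENTED BY SETS

In the JSM method of machine learning, a possible cause of a property is sought in the common part of the examples that have the property. Kuznetsov [1] proposed to judge such a hypothesis by its stability, that is, by how often the same common part is recovered from a subsample. His main complexity result [1, Theorem 5.1] is that computing stability is #P-complete when examples are sets and the common part is their intersection. This paper gives a simpler proof of that result.

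Let $U$ be a finite set of descriptors. Let $S^+$ and $S^-$ be families of subsets of $U$, called the positive and the negative examples.

**Definition 1.1** [1]. A pair $H=\langle h,\{X_1,\dots,X_n\}\rangle$ is a (positive) *hypothesis with head* $h$ if

1. the distinct sets $X_1,\dots,X_n$ are exactly the members of $S^+$ that contain $h$;
2. $X_1\cap\dots\cap X_n=h$;
3. no member of $S^-$ contains $h$.

Negative hypotheses are obtained by exchanging $S^+$ and $S^-$, and need no separate treatment.

## 2. THE REDUCTION: MOTIVATION AND EARLIER WORK

The proof in [1] passes from satisfying assignments of a monotone 2-CNF to implicants, then to node covers of a graph, and then to subfamilies with a given intersection. These steps are essentially changes of language. The difficulty lies in their starting point, Valiant's theorem that counting is #P-complete for monotone 2-CNF. Valiant's proof [2, 3] goes through several versions of the permanent, the counting of matchings, and polynomial interpolation. A substantial simplification must therefore shorten this part of the argument.

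Shorter routes have recently been found by Bannach, Demaine, Gomez, and Hecher. In [4] they reduce the counting problem for arbitrary CNF to a difference of two counts for 2-CNF. They also show that one query on a monotone 2-CNF suffices if it is followed by arithmetic. Their simplified reduction to 2-CNF [5] makes two queries. It uses inclusion–exclusion with weights $\pm1$, an encoding of the signs by parity constraints, and a symmetry argument that removes the long clauses of this encoding.

The closest precedent for the argument below is due to Faben [6, Theorem 3.5]. From a CNF he constructs a graph whose number of independent sets has the same parity as the number of satisfying assignments, and he extends the method to other fixed moduli. A related parity argument appears in [7, §2]. We use Faben's graph and his idea of cancellation, with one change: for a formula in $m$ variables, every node other than a literal is taken $m+1$ times. The modulus becomes $2^{m+1}$, which exceeds the number of assignments, so the remainder is the exact count. No permanents, interpolation, signed weights, or parity constraints are needed.

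The other ingredients also have precedents. Duplicating nodes is an old device (see [3] and the account in [8]). A large modulus is used for node covers in [9], in a reduction from the permanent. The passage from a graph to a family of examples is taken from [1] and is proved again in Lemma 4.3. The contribution here is the combination, which reduces the whole path from arbitrary CNF to stability to two short lemmas.

## 3. DEFINITIONS AND CONVENTIONS

Let $H=\langle h,\{X_1,\dots,X_n\}\rangle$ be a hypothesis with $n\ge3$. Let $g_j$ be the number of $j$-element subfamilies of $\{X_1,\dots,X_n\}$ with intersection $h$, and put $g_\Sigma=g_2+\dots+g_{n-1}$.

**Definition 3.1** [1]. The *stability index of level* $j$, for $2\le j\le n-1$, and the *integral stability index* are
$$I_j=\frac{g_j}{\binom nj},\qquad I_\Sigma=\frac{g_\Sigma}{2^n-n-2}.$$

Examples are given as bit vectors of length $|U|$. The indices are fractions with easily computed denominators. Accordingly, computing an index is called #P-complete if its numerator ($g_j$ or $g_\Sigma$) belongs to #P and every function in #P can be computed in polynomial time with an oracle for the index. As in [1], the reductions are Turing reductions.

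We write $\#F$ for the number of satisfying assignments of a CNF $F$, and regard a clause as a set of literals. A set of nodes of a graph $G$ is *independent* if no two of its nodes are adjacent. The number of independent sets, including the empty set, is denoted by $i(G)$.

## 4. COMPLEXITY OF COMPUTING THE INDICES

**Theorem 4.1.** For examples represented by sets, computing $I_\Sigma$ is #P-complete. One oracle query suffices for the reduction, and the queried hypothesis can be taken to have an empty head, with each descriptor absent from exactly two examples.

We start from the canonical counting problem.

*The problem of the number of satisfying assignments (#SAT)*

Given: A CNF $F$ in the variables $x_1,\dots,x_m$.

Find: $\#F$.

The counting form of the Cook–Levin theorem states that for each $f\in\#\mathrm P$ there is a polynomial-time map from words $w$ to CNFs $F_w$ with $f(w)=\#F_w$ (see [10, Chapter 17]).

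We may assume that $m\ge1$ and that $F$ has no empty clause, since otherwise $\#F$ is immediate. We also add to $F$ the clauses $\{x_k,\bar x_k\}$ for $k=1,\dots,m$, which does not change $\#F$. Define a graph $G=\langle V,E\rangle$ as follows.

- The nodes are the $2m$ literals and $m+1$ copies of each clause.
- Each literal is joined to its negation, and each copy of a clause is joined to the literals of that clause.

**Lemma 4.2.** $i(G)\equiv\#F\pmod{2^{m+1}}$.

*Proof.* An independent set consists of a set $L$ of literals with no complementary pair, together with an arbitrary set of copies of the clauses disjoint from $L$. If $u(L)$ is the number of such clauses, then
$$i(G)=\sum_L 2^{(m+1)\,u(L)}. \tag{1}$$
Modulo $2^{m+1}$, this sum counts the sets $L$ with $u(L)=0$, that is, those which meet every clause. Meeting the added clauses means that $L$ contains exactly one literal of each variable, so that $L$ is a truth assignment. Meeting the other clauses means that this assignment satisfies $F$. □

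Now take $U=E$, and for $v\in V$ let $X_v$ be the set of edges not incident to $v$. Put $S^+=\{X_v: v\in V\}$ and $S^-=\varnothing$.

**Lemma 4.3.** The sets $X_v$ are distinct, and $H=\langle\varnothing,S^+\rangle$ is a hypothesis with $g_\Sigma=i(G)-1$.

*Proof.* Each literal lies in a triangle formed by $x_k$, $\bar x_k$, and a copy of $\{x_k,\bar x_k\}$. Suppose that $X_v=X_w$ with $v\ne w$. Then the only possible edge at $v$ or $w$ is $vw$, so neither node is a literal. But a copy of a clause is adjacent to a literal, a contradiction.

For nonempty $A\subseteq V$, the intersection $\bigcap_{v\in A}X_v$ consists of the edges with both ends outside $A$. It is therefore empty exactly when $V\setminus A$ is independent. Taking $A=V$ shows that $H$ is a hypothesis. Each of the $i(G)$ sets $A$ with independent complement has at least two nodes, because $G$ contains a triangle. Hence $g_\Sigma$ counts all these sets except $V$. □

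*Proof of Theorem 4.1.* The function $g_\Sigma$ belongs to #P, since the size and the intersection of a subfamily can be checked in polynomial time.

If $F$ has $c$ clauses, including the added ones, then $H$ has $n=2m+(m+1)c\ge4$ examples and is constructed in polynomial time. Its head is empty, and the descriptor $vw$ is absent from $X_v$ and $X_w$ only. Since $0\le\#F<2^{m+1}$, Lemmas 4.2 and 4.3 give
$$\#F=\bigl((2^n-n-2)\,I_\Sigma+1\bigr)\bmod 2^{m+1}.$$
All numbers involved have $O(n)$ bits, so $\#F$ is obtained from $I_\Sigma$ in polynomial time. □

**Corollary.** For examples represented by sets, computing $I_j$ from $H$ and $j$ is #P-complete.

Indeed, $g_j$ belongs to #P for the same reason as $g_\Sigma$, and $n-2$ queries determine $g_\Sigma=\sum_{j=2}^{n-1}\binom nj I_j$.

## 5. AN EXAMPLE

Let $F=x_1\vee x_2$. After the addition of $\{x_1,\bar x_1\}$ and $\{x_2,\bar x_2\}$ there are three clauses, each taken three times, so $n=4+9=13$. The terms of (1) are as follows.

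| Sets $L$ | $u(L)$ | Contribution |
|---|---|---|
| $\varnothing$ | 3 | $512$ |
| $\{\bar x_1\}$, $\{\bar x_2\}$ | 2 | $2\cdot64$ |
| $\{x_1\}$, $\{x_2\}$, $\{\bar x_1,\bar x_2\}$ | 1 | $3\cdot8$ |
| $\{x_1,x_2\}$, $\{x_1,\bar x_2\}$, $\{\bar x_1,x_2\}$ | 0 | $3\cdot1$ |

Thus $i(G)=667$ and $I_\Sigma=666/8177$. The remainder of $667$ modulo $8$ is $3=\#F$.

## 6. OTHER FORMS OF THE PROBLEM

1) *Nonempty heads.* Let $h$ be any fixed finite set disjoint from $E$. Replacing each $X_v$ by $X_v\cup h$ gives a hypothesis with head $h$ and the same indices. Any negative examples that do not contain $h$ may then be added. So the hardness does not depend on the head or $S^-$ being empty.

2) *Stability of a formal concept.* In formal concept analysis, stability is usually defined as the proportion of all $2^n$ subfamilies that have intersection $h$, the empty subfamily having intersection $U$ (see [11]). For the hypothesis of Lemma 4.3 this proportion is $i(G)/2^n$, so the same proof shows that computing it is #P-complete.
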